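\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\dbar}{\bar\partial}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Backward errors for all the eigenvalues in a disc\\ in large delay eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many nonlinear eigensolvers return the eigenvalues of a nearby holomorphic function, which has lost the split form of the original problem. We show that the split form can be restored for large $n\times n$ problems with one delay, or of first order with equally spaced delays. Assume a nondegeneracy condition with parameter $\gamma$, put $\ell=r+\log(n/\gamma)$, and let $n\ge C\ell$, where $C$ depends only on the number of terms. Then a sufficiently small holomorphic perturbation on $|\lambda|\le r$ can be replaced by one perturbation of the coefficients, at most $e^{C\ell^2}$ times larger, with exactly the same eigenvalues in that disc. Symmetry can be preserved. For arbitrary bounded coefficients and $n\ge C(r+\log(n/\varepsilon))$, a dense random perturbation enforces nondegeneracy with high probability, and $O((r+\log(n/\varepsilon))^2)$ bits suffice for a joint backward error $\varepsilon$. We also show that a loss exponential in $r$ is unavoidable, and we find the exact number of eigenvalues of a generic problem that can share a small backward error. For a first-order system with one delay it is $n(n+3)/2$.
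\end{abstract}

\textbf{MSC Class}: 65H17, 65F15, 15A18, 34K06.

\section{Introduction}

A nonlinear eigenvalue problem asks for the points at which a holomorphic function $F:\CC\to\CC^{n\times n}$ is singular. In applications $F$ usually comes in \emph{split form},
\[
F(\lambda)=f_1(\lambda)F_1+\dots+f_k(\lambda)F_k .
\]
The model fixes the scalar functions, and the data are in the matrices. A backward error should therefore be a function $\Delta=\sum_jf_j\Delta_j$ of the same form, measured by $\|\Delta\|:=\|[\Delta_1,\dots,\Delta_k]\|_F$. For a list $\hat\Lambda=(\hat\lambda_1,\dots,\hat\lambda_p)$ of computed eigenvalues, we set
\[
\eta(F,\hat\Lambda):=\min\Big\{\|\Delta\|\ :\ \prod_{i=1}^p(\lambda-\hat\lambda_i)\ \text{divides}\ \det\big(F(\lambda)+\Delta(\lambda)\big)\Big\}.
\]
For distinct points, this is the backward error studied by Gnazzo and Robol \cite[Section 2.2]{GR}. They stress that it can be large even when each $\hat\lambda_i$ alone has a small backward error.

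Their upper bound fixes approximate eigenvectors $\hat v_i$ and inverts the matrix with columns $f(\hat\lambda_i)\otimes\hat v_i$, where $f=(f_1,\dots,f_k)^T$. When these columns span $\CC^{kn}$, the only perturbation with the chosen eigenpairs is $\Delta=-F$. Yet a delay problem can have many more than $kn$ eigenvalues in a disc of moderate size. This leaves a basic question: \emph{if a solver computes all the eigenvalues in a region, are they exact for a single nearby problem of the same form?}

For matrix polynomials solved by suitable linearizations, the answer is yes \cite{VDD,DLPV}. For transcendental problems, a common strategy is to approximate $F$ by a polynomial or rational function \cite{GT}, and the approximation error is not in split form. The analysis in \cite{GNT} controls its effect on each eigenpair separately, and \cite{SN} studies the accuracy of the poles of an approximate resolvent. Karow, Kressner and Mengi \cite{KKM} characterize the distance to a problem with specified eigenvalues through a singular value optimization. We are not aware of an earlier a priori bound on $\eta$ for the whole spectrum of a delay problem in an arbitrary disc.

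We prove such a bound for the two families
\begin{equation}\label{eq:forms}
\sum_{a=0}^{d}\lambda^aA_a+e^{-\lambda}\sum_{a=0}^{d'}\lambda^aB_a
\qquad\text{and}\qquad
\sum_{b=0}^{d}e^{-b\lambda}A_b+\lambda\sum_{b=0}^{d'}e^{-b\lambda}B_b ,
\end{equation}
where $d\ge1$, $0\le d'\le d$, and $k=d+d'+2$. The first describes systems of any order with one delay, and the second describes first-order systems with equally spaced delays. For $k=3$ both reduce to the standard problem $F_1+\lambda F_2+e^{-\lambda}F_3$. We normalize so that $\|F_j\|_2\le1$. There are three contributions.
\begin{enumerate}
\item Let $F$ be $(r,\gamma)$-nondegenerate (Definition~\ref{def:nd}), let $\ell=r+\log(n/\gamma)$, and let $n\ge C\ell$. A holomorphic perturbation and a rounding of the eigenvalues, of total size $u\le e^{-C\ell^2}$, give $\eta\le e^{C\ell^2}u$ for the whole spectrum in $|\lambda|\le r$ (Theorem~\ref{thm:main}). The eigenvalues may be clustered or defective. If $k=3$, only $F_1$ has to change. Symmetry can be preserved, and so can reality if the list is closed under conjugation.
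\item For arbitrary coefficients and $n\ge C(r+\log(n/\varepsilon))$, a dense random perturbation enforces nondegeneracy with high probability. An accuracy of $O((r+\log(n/\varepsilon))^2)$ bits then gives $\eta\le\varepsilon$ (Theorem~\ref{thm:random}).
\item Put $N=(k-2)n(n+1)/2+n$. For almost every $F$, any $N$ distinct eigenvalues have a backward error at most proportional to their forward error, as the latter tends to zero. No $N+1$ distinct floating-point numbers, in any precision, are eigenvalues of a problem \eqref{eq:forms} with $\det F\not\equiv0$ (Theorem~\ref{thm:threshold}). Moreover, the loss in the first result must grow exponentially with $r$, already for $k=3$ (Theorem~\ref{thm:exp}).
\end{enumerate}

The main proof weighs a loss against a gain. First-order changes of the coefficients produce every product of a minor of order $n-1-K$ with a polynomial of degree $K$ in $\lambda$ and $e^{-\lambda}$, at a cost $e^{O(K\ell)}$. These polynomials form a space of dimension about $K^2/2$, and they approximate the functions we need to within $e^{-K^2}$. When $K$ is a large multiple of $\ell$, the gain exceeds the loss, and a Neumann series makes the approximation exact.

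Section~\ref{sec:main} proves the main bound. Section~\ref{sec:structured} treats structured and degenerate coefficients, and Section~\ref{sec:lower} contains the lower bounds.

\section{Backward errors for delay eigenvalue problems}\label{sec:main}

Throughout, $F$ has one of the forms \eqref{eq:forms}, $n\ge2$, $r\ge1$ and $0<\gamma\le1$. The letters $C$ and $c$ denote positive constants that depend only on $k$ and may change from line to line.

\subsection{Nondegenerate problems and accurate spectra}

Replacing $e^{-\lambda}$ by an independent variable $z$ turns $f$ into a vector of monomials $g(\lambda,z)\in\CC^k$, whose first three entries we take to be $1,\lambda,z$. We put
\[
L(\lambda,z):=\sum_{j=1}^kg_j(\lambda,z)F_j,\qquad\text{so that}\qquad F(\lambda)=L(\lambda,e^{-\lambda}).
\]
Note that $\|g\|\ge1$ and $|f_j(\lambda)|\le e^{k|\lambda|}$. Singular values are numbered in decreasing order.

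\begin{definition}\label{def:nd}
The problem $F$ is \emph{$(r,\gamma)$-nondegenerate} if $\|F_j\|_2\le1$ for all $j$, and
\begin{align}
\sigma_{n-1}(L(\lambda,z))&\ge\gamma\,\|g(\lambda,z)\| &&\text{for all }(\lambda,z)\in\CC^2,\label{eq:nd1}\\
\sigma_n(F(\lambda))&\ge\gamma\,\|f(\lambda)\| &&\text{for }|\lambda|=r.\label{eq:nd2}
\end{align}
In this case we write $\ell:=r+\log(n/\gamma)$.
\end{definition}

Condition \eqref{eq:nd2} says that the circle avoids a pseudospectrum. Condition \eqref{eq:nd1} says that $L$ stays away from the matrices of corank two. It holds for almost all coefficients, with some $\gamma>0$ (Section~\ref{sec:random}). It fails, for instance, if $k=3$ and $F_3$ has rank at most $n-2$.

Let $D=\{|\lambda|\le r\}$, and let $\mathcal A$ be the Banach algebra of functions continuous on $D$ and holomorphic inside. For $E\in\mathcal A^{n\times n}$ we put $\|E\|_D=\max_D\|E(\lambda)\|_F$. The \emph{spectrum in $D$} of a matrix function is the list of the zeros of its determinant in $D$, repeated according to multiplicity.

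\begin{definition}
A list $\hat\Lambda=(\hat\lambda_1,\dots,\hat\lambda_p)$ is \emph{$u$-accurate} for $F$ if there is $E\in\mathcal A^{n\times n}$ such that the spectrum of $F+E$ in $D$ can be ordered as $(\mu_1,\dots,\mu_p)$, with
\[
\|E\|_D+\sum_{i=1}^p|\hat\lambda_i-\mu_i|\le u.
\]
\end{definition}

This covers the approximation of $F$, a backward stable solution of the approximate problem, and the final rounding.

Let $\mathcal R_j$ be the span of the products of $j$ entries of $g$, so that $\CC=\mathcal R_0\subset\mathcal R_1\subset\cdots$. We identify a polynomial in $(\lambda,z)$ with the function obtained by setting $z=e^{-\lambda}$. The perturbations in split form are then the elements of $\mathcal R_1^{n\times n}$. We shall use the space
\[
\mathcal V:=\CC^{n\times n}\quad\text{if }k=3,\qquad\qquad \mathcal V:=\mathcal R_1^{n\times n}\quad\text{if }k>3.
\]
Thus for $k=3$ an element of $\mathcal V$ changes $F_1$ only. In all cases $\|\Delta\|_D\le e^{Cr}\|\Delta\|$.

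\subsection{First-order changes of the determinant}

The derivative of $\det L$ in the direction $\Delta$ is $\tr(\adj(L)\Delta)$. We first describe which polynomials have this form, with a bound on $\Delta$. Without the bound, statements of this kind belong to the theory of determinantal representations of curves \cite{Dixon,Beauville}. To obtain the bound, we apply H\"ormander's $\dbar$ method for corona problems \cite{Hormander} to the complex of Gulliksen and Neg{\aa}rd \cite{GN}.

\begin{lemma}\label{lem:division}
Assume $\|F_j\|_2\le1$ and \eqref{eq:nd1}. Let $s=1$, or let $s=0$ and $k=3$. If $h\in\mathcal R_{n-1+s}$ satisfies $|h|\le\|g\|^s\|\adj L\|_F$ on $\CC^2$, then
\[
h=\tr(\adj(L)\Delta)\qquad\text{for some }\Delta\in\mathcal R_s^{n\times n}\text{ with }\|\Delta\|\le(n/\gamma)^C.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: compactification.} If $k=3$, let $Y=\mathbb P^2$ and $\mathcal H=\mathcal O(1)$. If $k>3$, let $Y$ be the ruled surface $\mathbb P(\mathcal O(d)\oplus\mathcal O(d'))$ over $\mathbb P^1$, with tautological line bundle $\mathcal H$ \cite[Section V.2]{Hartshorne}. The base coordinate is $\lambda$ for the first family in \eqref{eq:forms} and $z$ for the second. In each case $Y$ is a smooth compact surface that contains $\CC^2$ as a dense open set. The entries of $g$ form a basis of the sections of $\mathcal H$, and they have no common zero on $Y$. Moreover,
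\begin{equation}\label{eq:vanishing}
H^1(Y,\mathcal H^{s-1})=0,\qquad H^2(Y,\mathcal H^{s-2})=0.
\end{equation}
Indeed, on $\mathbb P^2$ we have $H^1(\mathcal O(j))=0$ for all $j$ and $H^2(\mathcal O(j))=0$ for $j\ge-2$. On the ruled surface, $H^1(\mathcal O)=0$ because the base is $\mathbb P^1$, and $\mathcal H^{-1}$ has no cohomology because it has degree $-1$ on the fibres.

We give $\mathcal H$ the metric in which $g$ has norm one, and we fix a Hermitian metric on $Y$. By continuity, $\sigma_{n-1}(L)\ge\gamma$ and $|h|\le\|\adj L\|_F$ on all of $Y$, in the bundle norms.

\emph{Step 2: a pointwise exact complex.} Let $\mathcal M=\CC^{n\times n}$, let $\mathcal M_0$ be its traceless subspace, and let $X_0$ denote the traceless part of $X$. Consider the holomorphic bundle maps
\[
\mathcal H^{s-2}\otimes\mathcal M\xrightarrow{\ d_3\ }\mathcal H^{s-1}\otimes\mathcal M_0^2\xrightarrow{\ d_2\ }\mathcal H^{s}\otimes\mathcal M\xrightarrow{\ d_1\ }\mathcal H^{n-1+s},
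\]
\[
d_3Z=((LZ)_0,(ZL)_0),\qquad d_2(X,X')=XL-LX',\qquad d_1W=\tr(\adj(L)W).
\]
They satisfy $d_1d_2=0$ and $d_2d_3=0$. We claim that, at each point, $\ker d_1=\operatorname{ran}d_2$, $\ker d_2=\operatorname{ran}d_3$, and the nonzero singular values of $d_2$ and $d_3$ are at least $\gamma/\sqrt n$.

By unitary equivalence, we may take $L=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. The complex then splits orthogonally into the off-diagonal positions and the diagonal part. In position $(a,b)$ with $a\ne b$, the three maps are
\[
t\mapsto(\sigma_at,\sigma_bt),\qquad(x,x')\mapsto\sigma_bx-\sigma_ax',\qquad 0,
\]
and the claim holds because $\max(\sigma_a,\sigma_b)\ge\gamma$. For a traceless diagonal $X$ we have $|X_{nn}|^2\le(n-1)\sum_{a<n}|X_{aa}|^2$, and hence $\|LX\|_F\ge\gamma\|X\|_F/\sqrt n$. On the diagonal part, $d_2(X,X')=L(X-X')$ therefore has kernel $\{(X,X)\}$ and rank $n-1$, which is the dimension of $\ker d_1$ there. Finally, $d_3^*(X,X)=2LX$. This proves the claim.

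In particular the $d_i$ have constant rank, so their pseudoinverses are smooth bundle maps. For a family $M$ of constant rank we have $\|(M^\dagger)'\|\le3\|M^\dagger\|^2\|M'\|$ \cite{GP}. In a fixed finite atlas, the first derivatives of $L$ have spectral norm at most $C$. Those of $\adj L$ have norm at most $n^C\sigma_1\cdots\sigma_{n-2}\le n^C\gamma^{-1}\|\adj L\|_F$. Define
\[
W=d_1^\dagger h,\qquad\alpha=d_2^\dagger\,\dbar W,\qquad\beta=d_3^\dagger\,\dbar\alpha .
\]
Since $\dbar W=\dbar(d_1^\dagger)h$ and $\dbar\alpha=\dbar(d_2^\dagger)\wedge\dbar W$, all three are bounded pointwise by $(n/\gamma)^C$. From $d_1W=h$ we get $d_1\dbar W=0$, so $d_2\alpha=\dbar W$. Then $d_2\dbar\alpha=0$, so $d_3\beta=\dbar\alpha$.

\emph{Step 3: a holomorphic solution.} Suppose that the $q$th cohomology of a fixed Hermitian line bundle on $Y$ vanishes. By the Hodge theorem \cite{GH}, every smooth $\dbar$-closed $(0,q)$-form with values in it has a smooth $\dbar$-primitive, whose $L^2$ norm is at most $C$ times larger. We apply this entry by entry, so $C$ does not depend on $n$.

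The $(0,2)$-form $\beta$ is closed because $Y$ is a surface. By \eqref{eq:vanishing}, $\beta=\dbar\beta_1$. Then $\alpha-d_3\beta_1$ is closed, so by \eqref{eq:vanishing} it equals $\dbar\alpha_1$. The section $\Delta=W-d_2\alpha_1$ satisfies
\[
\dbar\Delta=d_2\alpha-d_2(\alpha-d_3\beta_1)=0,\qquad d_1\Delta=h,\qquad\|\Delta\|_{L^2}\le(n/\gamma)^C.
\]
Its entries lie in $\mathcal R_s$. On this fixed space, the $L^2$ norm is equivalent to the Euclidean norm of the coefficients.
\end{proof}

\begin{corollary}\label{cor:minors}
Assume $\|F_j\|_2\le1$ and \eqref{eq:nd1}. Let $m$ be a minor of $L$ of order $n-1-K$, where $0\le K\le n-1$ and the minor of order zero is $1$. If $a+b\le K$, then
\[
\lambda^az^b\,m=\tr(\adj(L)\Delta)\qquad\text{for some }\Delta\in\mathcal V\text{ with }\|\Delta\|\le(n/\gamma)^C\gamma^{-K}.
\]
\end{corollary}

\begin{proof}
The product lies in $\mathcal R_{n-1}$. We have $|\lambda^az^b|\le\|g\|^K$, and \eqref{eq:nd1} gives
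\[
|m|\le\sigma_1(L)\cdots\sigma_{n-1-K}(L)\le(\gamma\|g\|)^{-K}\|\adj L\|_F .
\]
Since $\|g\|\ge1$, Lemma~\ref{lem:division} applies to $\gamma^K\lambda^az^bm$.
\end{proof}

\subsection{Approximation by quasi-polynomials}

The next lemma uses the construction from Hermite's proof of the transcendence of $e$ \cite{Hermite}. Related estimates with an exponent that is essentially quadratic in the degree appear in \cite{CP}.

\begin{lemma}\label{lem:hermite}
Let $K\ge Cr$ be an integer, and let $\theta$ be entire, with $|\theta(\lambda)|\le Be^{2kK|\lambda|}$. There is a function
\[
q(\lambda)=\sum_{a+b\le K}q_{ab}\lambda^ae^{-b\lambda},
\]
depending linearly on $\theta$, such that $\|\theta-q\|_D\le Be^{-K^2}$ and $\sum|q_{ab}|\le Be^{CK^2}$.
\end{lemma}

\begin{proof}
The Borel transform $\hat\theta(s)=\sum_j\theta^{(j)}(0)s^{-j-1}$ is the Laplace transform of $\theta$ along a suitable ray. Hence $|\hat\theta(s)|\le B/(|s|-2kK)$, and
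\[
\theta(\lambda)=\frac1{2\pi i}\oint_{|s|=4kK}\hat\theta(s)e^{s\lambda}\,ds
\]
is a superposition of exponentials with total mass at most $2B$. It is therefore enough to approximate $e^{s\lambda}$ for $|s|=4kK$, and to integrate the approximants.

Let $Q(\xi)=\prod_{b=0}^K(\xi+b)^{K+1-b}$. Its degree is $M=(K+1)(K+2)/2$, and $|Q(s)|\le(5kK)^M$. Interpolate $\xi\mapsto e^{\xi\lambda}$ at the zeros of $Q$, with multiplicities, by a polynomial of degree less than $M$. Let $q_s(\lambda)$ be the value of this polynomial at $\xi=s$. It is a combination of the functions $\lambda^ae^{-b\lambda}$ with $a+b\le K$. The Hermite--Genocchi formula for the remainder gives, on $D$,
\[
|e^{s\lambda}-q_s(\lambda)|\le|Q(s)|\,\frac{r^Me^{4kKr}}{M!}\le\Big(\frac{10ekr}{K}\Big)^Me^{4kKr}\le\tfrac12e^{-K^2},
\]
provided that $K\ge Cr$.

By Hermite's integral formula, the coefficient of $\lambda^ae^{-b\lambda}$ in $q_s$ is
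\[
\frac{Q(s)}{2\pi i}\oint_{|\xi+b|=1/2}\frac{(\xi+b)^a\,d\xi}{a!\,(s-\xi)\,Q(\xi)}.
\]
On this circle, $|s-\xi|\ge1$ and $|\xi+b'|\ge(1+|b-b'|)/4$. Moreover,
\[
\prod_{b'=0}^K\frac{1+|b-b'|}{K+1}=\frac{(b+1)!\,(K-b+1)!}{(K+1)^{K+1}}\ge(2e)^{-(K+1)}.
\]
Each factor in this product is at most one, and each zero of $Q$ has multiplicity at most $K+1$. Hence $|Q(\xi)|\ge(K/4)^M(2e)^{-(K+1)^2}$. Every coefficient is thus at most $(20k)^M(2e)^{(K+1)^2}$, and there are $M$ of them.
\end{proof}

\subsection{From holomorphic perturbations to the split form}

Write $\chi=\det F$ and $J(\Theta)=\tr(\adj(F)\Theta)$. We begin with the linearized problem.

\begin{lemma}\label{lem:linear}
Let $F$ be $(r,\gamma)$-nondegenerate, with $n\ge C\ell$. There are linear maps $T:\mathcal A^{n\times n}\to\mathcal V$ and $\mathsf a:\mathcal A^{n\times n}\to\mathcal A$, of norm at most $e^{C\ell^2}$, such that
\begin{equation}\label{eq:linear}
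J(T\Theta)=J(\Theta)+\mathsf a(\Theta)\,\chi .
\end{equation}
\end{lemma}

\begin{proof}
We write $\equiv$ for congruence modulo $\chi\mathcal A$. Since $\chi$ has no zeros on $\partial D$, this means agreement at the zeros of $\chi$ in $D$, with multiplicities. Let $\|\Theta\|_D\le1$, and define the entire function
\[
\Theta_1(\lambda)=\frac1{2\pi i}\oint_{|\zeta|=r}\frac{F(\zeta)-F(\lambda)}{\zeta-\lambda}\,F(\zeta)^{-1}\Theta(\zeta)\,d\zeta .
\]
By Cauchy's formula, inside $D$ we have $\Theta_1=\Theta-FZ$ with $Z$ holomorphic. Since $J(FZ)=\chi\tr Z$, it follows that $J(\Theta_1)\equiv J(\Theta)$. The difference quotient is an average of $F'$ over a segment, so \eqref{eq:nd2} gives
\[
\|\Theta_1(\lambda)\|_F\le e^{C\ell}e^{k|\lambda|}\qquad(\lambda\in\CC).
\]

Let $K$ be an integer with $Cr\le K\le n-1$, to be fixed below. Expanding each entry of $\adj F$ along $K$ rows gives
\[
J(\Theta_1)=\sum_\nu\theta_\nu m_\nu ,
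\]
with at most $n^{K+2}$ terms. Here $m_\nu$ is a minor of $F$ of order $n-1-K$. Up to sign, $\theta_\nu$ is an entry of $\Theta_1$ times a minor of order $K$, so that $|\theta_\nu(\lambda)|\le e^{C\ell}k^Ke^{2kK|\lambda|}$.

Let $q_\nu$ be the approximation of $\theta_\nu$ from Lemma~\ref{lem:hermite}. By Corollary~\ref{cor:minors}, we can fix $\Delta_{\nu ab}\in\mathcal V$, independent of $\Theta$, with $J(\Delta_{\nu ab})=\lambda^ae^{-b\lambda}m_\nu$ and $\|\Delta_{\nu ab}\|\le e^{C\ell}\gamma^{-K}$. Define the linear maps
\[
T_0\Theta=\sum_{\nu,a,b}(q_\nu)_{ab}\,\Delta_{\nu ab}\in\mathcal V,\qquad S\Theta=\sum_\nu(\theta_\nu-q_\nu)\,\Delta_{\nu00}\in\mathcal A^{n\times n}.
\]
Then $J(\Theta)\equiv J(T_0\Theta)+J(S\Theta)$. Since $(nk/\gamma)^K\le e^{CK\ell}$, there is a constant $C_1$, depending only on $k$, such that
\[
\|T_0\|\le e^{C_1K\ell+C_1K^2},\qquad\|S\|\le e^{C_1K\ell-K^2}.
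\]

Take $K=\lceil C_2\ell\rceil$, with $C_2$ so large that Lemma~\ref{lem:hermite} applies and $\|S\|\le1/2$. The assumption on $n$ ensures that $K\le n-1$. We have $J((I-S)\Theta)\equiv J(T_0\Theta)$ for all $\Theta$. Hence $T=T_0(I-S)^{-1}$ satisfies $J(T\Theta)\equiv J(\Theta)$, and $\|T\|\le e^{C\ell^2}$.

Now \eqref{eq:linear} defines $\mathsf a(\Theta)\in\mathcal A$. On $\partial D$ it equals $\tr(F^{-1}(T\Theta-\Theta))$, so its bound follows from \eqref{eq:nd2} and the maximum principle.
\end{proof}

\begin{remark}
For $k=3$, the function $\Theta_1$ has the form $B_0+\int_0^1e^{-t\lambda}B(t)\,dt$. This is a distributed delay, of the kind used for spectrum assignment in \cite{MO}. The rest of the proof removes the distributed term.
\end{remark}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a constant $C$, depending only on $k$, with the following property. Let $F$ be an $(r,\gamma)$-nondegenerate problem of the form \eqref{eq:forms}, and assume that
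\[
n\ge C\ell,\qquad u\le e^{-C\ell^2},\qquad\text{where }\ell=r+\log(n/\gamma).
\]
Then every $u$-accurate list $\hat\Lambda$ is exactly the spectrum in $D$ of $F+\Delta$, for some $\Delta\in\mathcal V$ with $\|\Delta\|\le e^{C\ell^2}u$. In particular,
\[
\eta(F,\hat\Lambda)\le e^{C\ell^2}u .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: absorbing the rounding errors.} By \eqref{eq:nd2} and the bound $\|F'\|_2\le e^{C\ell}$ on $D$, the points $\mu_i$ are at distance at least $e^{-C\ell}$ from $\partial D$. In particular, the $\hat\lambda_i$ lie inside $D$. For $i=1,\dots,p$ in turn, multiply $F+E$ on the right by
\[
I+\frac{\mu_i-\hat\lambda_i}{\lambda-\mu_i}\,v_iv_i^*,
\]
where $v_i$ is a unit null vector, at $\mu_i$, of the product formed so far. Each step preserves holomorphy and multiplies the determinant by $(\lambda-\hat\lambda_i)/(\lambda-\mu_i)$. On $\partial D$, the product of all the factors is within $e^{C\ell}u$ of $I$. By the maximum principle, we may therefore assume that $\hat\Lambda$ is exactly the spectrum of $F+E$ in $D$, with $\|E\|_D\le e^{C\ell}u$.

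\emph{Step 2: higher-order terms.} For $\Theta\in\mathcal A^{n\times n}$, we have
\[
\det(F+\Theta)=\chi+J(\Theta)+\sum_{j=2}^n\ \sum_{|I|=|I'|=j}\pm\det(\Theta_{II'})\,m_{II'},
\]
where $m_{II'}$ is the complementary minor of $F$. By Corollary~\ref{cor:minors}, $m_{II'}=J(\Delta_{II'})$ with $\|\Delta_{II'}\|_D\le e^{C\ell}\gamma^{-j}$. Thus
\begin{equation}\label{eq:expansion}
\det(F+\Theta)=\chi+J\big(\Theta+\mathcal N(\Theta)\big),\qquad\mathcal N(\Theta):=\sum_{j\ge2}\sum_{I,I'}\pm\det(\Theta_{II'})\,\Delta_{II'}.
\end{equation}
There are at most $n^{2j}$ terms of order $j$, and a minor of order $j$ has Lipschitz constant at most $jt^{j-1}$ on the ball $\|\Theta\|_D\le t$. For $t\le\gamma/(2n^2)$, the map $\mathcal N$ therefore has Lipschitz constant at most $e^{C\ell}t$ on that ball. Also $\mathcal N(0)=0$.

\emph{Step 3: a fixed point.} Put $W=E+\mathcal N(E)$. Then $\det(F+E)=\chi+J(W)$ and $\|W\|_D\le e^{C\ell}u$. On the ball $\|\Theta\|_D\le2\|W\|_D$, consider the map
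\begin{equation}\label{eq:fixed}
\Theta\longmapsto\big(1+\mathsf a(\Theta)\big)W-\mathcal N(T\Theta).
\end{equation}
It sends $0$ to $W$. By Lemma~\ref{lem:linear} and Step 2, its Lipschitz constant is at most $e^{C\ell^2}u$. This is at most $1/2$ if the constant in the statement is large enough, so the map has a fixed point $\Theta$ in the ball.

Let $\Delta=T\Theta$ and $a=\mathsf a(\Theta)$. Then $\|\Delta\|\le e^{C\ell^2}u$ and $\|a\|_D<1$. By \eqref{eq:expansion} and \eqref{eq:linear},
\begin{align*}
\det(F+\Delta)&=\chi+a\chi+J\big(\Theta+\mathcal N(\Delta)\big)\\
&=(1+a)\big(\chi+J(W)\big)=(1+a)\det(F+E).
\end{align*}
Since $1+a$ has no zeros in $D$, the two spectra in $D$ coincide.
\end{proof}

\section{Structured and degenerate problems}\label{sec:structured}

\subsection{Symmetric and real backward errors}

For $k=3$, Theorem~\ref{thm:main} leaves $F_2$ and $F_3$ unchanged, so they keep whatever structure they have. For every $k$, symmetry and reality can be preserved with the same bound, even if the perturbation $E$ has neither property.

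\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, the following choices are possible, separately or together.
\begin{enumerate}
\item If $F_j=F_j^T$ for all $j$, the $\Delta_j$ can be taken symmetric.
\item If the $F_j$ are real and $\hat\Lambda$ is closed under conjugation, with multiplicities, the $\Delta_j$ can be taken real.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\adj F$ is symmetric, so $J(\Delta^T)=J(\Delta)$. We may thus replace $T\Theta$ by its symmetric part in Lemma~\ref{lem:linear}.

In the second case, $J$ commutes with the involution $\Theta^\#(\lambda)=\overline{\Theta(\bar\lambda)}$, and $\chi^\#=\chi$. By averaging, we may assume that the $\Delta_{II'}$ are real, and that $T$ and $\mathsf a$ commute with the involution. Put $h=\chi+J(W)$ and $W_0=(W+W^\#)/2$. The function $\chi+J(W_0)=(h+h^\#)/2$ vanishes on $\hat\Lambda$, with multiplicities. On $\partial D$, both $|J(W)|$ and $|J(W_0)|$ are smaller than $|\chi|$, so by Rouch\'e's theorem it has no other zeros in $D$. We now use $W_0$ in place of $W$ in \eqref{eq:fixed}. The unique fixed point satisfies $\Theta^\#=\Theta$, and so $\Delta$ is real.
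\end{proof}

\subsection{Randomly perturbed coefficients}\label{sec:random}

For a degenerate problem, we can spend half of the allowed backward error on a random perturbation. Regularization of this kind is used for the standard eigenvalue problem in \cite{BGKS}. The estimate of small singular values through distances between columns follows \cite{RV}.

\begin{theorem}\label{thm:random}
Let $F$ be any problem \eqref{eq:forms} with $\|F_j\|_2\le1$. Let $0<\varepsilon\le1$ and $\ell_\varepsilon=r+\log(n/\varepsilon)$, and assume that $n\ge C\ell_\varepsilon$. Put
\[
\tilde F_j=F_j+\rho\,G_j,\qquad\rho=\frac{\varepsilon}{4kn^2},
\]
where the entries of the $G_j$ are independent standard complex Gaussians. With probability at least $1-1/n$, every list $\hat\Lambda$ that is $e^{-C\ell_\varepsilon^2}$-accurate for $\tilde F$ is exactly the spectrum in $D$ of $F+\Delta$, for some $\Delta$ in split form with $\|\Delta\|\le\varepsilon$.
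\end{theorem}

\begin{proof}
By Markov's inequality, the event $\mathcal G=\{\|\tilde F-F\|\le\varepsilon/2\}$ has probability at least $1-1/(4kn^2)$.

Fix a unit vector $x\in\CC^k$. The matrix $M=\sum_jx_j\tilde F_j$ has independent Gaussian entries of variance $\rho^2$. We claim that, for $m\in\{1,2\}$,
\begin{equation}\label{eq:smallball}
\Pr\big(\sigma_{n+1-m}(M)\le t\big)\le n^m\big(nt^2/\rho^2\big)^{m^2}.
\end{equation}
On this event, $\|Mv\|\le t\|v\|$ on some subspace of dimension $m$. Take a basis matrix of that subspace, and multiply it by the inverse of an $m\times m$ submatrix whose determinant has maximal modulus. The new basis contains $I_m$, and by Cramer's rule its entries have modulus at most one. Hence there are $m$ columns of $M$, each within $\sqrt n\,t$ of the span of the other $n-m$ columns. Conditionally on those other columns, these $m$ events are independent. Each has probability at most $(nt^2/\rho^2)^m$, because the span has codimension at least $m$. A union bound over the choice of columns proves \eqref{eq:smallball}.

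On $\mathcal G$, the singular values of $M$ are $2\sqrt k$-Lipschitz in $x$. The vectors $g/\|g\|$ lie in a smooth image of the unit circle bundle of $\mathcal H^{-1}$ over $Y$, which is a compact manifold of real dimension five. They thus admit a $\gamma$-net with at most $C\gamma^{-5}$ points. Taking $m=2$ and $t=C\gamma$ gives
\begin{equation}\label{eq:prob}
\Pr\big(\mathcal G\text{ holds and }\tilde F\text{ violates \eqref{eq:nd1}}\big)\le Cn^6\rho^{-8}\gamma^3 .
\end{equation}
The curve traced by $f/\|f\|$ on $\partial D$ has length at most $e^{Cr}$. Taking $m=1$ shows in the same way that the corresponding probability for \eqref{eq:nd2} is at most $e^{Cr}n^2\rho^{-2}\gamma$.

For a suitable $\gamma=e^{-C\ell_\varepsilon}$, both bounds are at most $1/(3n)$. So, with probability at least $1-1/n$, the event $\mathcal G$ holds and $\tilde F/2$ is $(r,\gamma/2)$-nondegenerate, with $\ell\le C\ell_\varepsilon$. If the constant in the statement is large enough, Theorem~\ref{thm:main} gives a further perturbation of $\tilde F$ of norm at most $\varepsilon/2$.
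\end{proof}

\begin{remark}
On the event in the proof, the argument principle shows that $\tilde F$ has at most $e^{C\ell_\varepsilon}$ eigenvalues in $D$. Rounding them to $O(\ell_\varepsilon^2)$ bits therefore gives $\eta(F,\hat\Lambda)\le\varepsilon$. The required accuracy is also reached by truncating the Taylor series of $\tilde F(rx)$ at degree $O(\ell_\varepsilon^2)$, and applying any polynomial eigensolver whose backward error for the complete spectrum is $e^{-C\ell_\varepsilon^2}$. Such backward errors are analyzed in \cite{VDD,DLPV}.
\end{remark}

\section{Lower bounds for the backward errors}\label{sec:lower}

Theorem~\ref{thm:main} requires $n$ to be large compared with $r$, and its bound grows quickly with $r$. We show that neither feature can be removed.

\subsection{How many eigenvalues can share a small backward error}

For the first family in \eqref{eq:forms}, the space $\mathcal R_n$ is spanned by the monomials $\lambda^az^b$ with $0\le b\le n$ and $0\le a\le(n-b)d+bd'$. For the second family, $a$ and $b$ exchange roles. In both cases the exponents form a set $\{(a,b):0\le a<w_b\}$, and $\dim\mathcal R_n=N+1$, where
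\[
N=(k-2)\frac{n(n+1)}2+n .
\]
For $k=3$ this is $n(n+3)/2$. Similar counts occur in work on the multiplicity and realization of characteristic roots \cite{BN,BL}. Here $N$ is an exact threshold for the backward error.

\begin{theorem}\label{thm:threshold}
Fix one of the forms \eqref{eq:forms}.
\begin{enumerate}
\item For almost all complex coefficients, every set of $p\le N$ distinct eigenvalues $\lambda_1,\dots,\lambda_p$ of $F$ satisfies
\[
\eta(F,\hat\Lambda)=O\big(\max_i|\hat\lambda_i-\lambda_i|\big)\qquad\text{as }\hat\lambda_i\to\lambda_i .
\]
The implied constant depends on $F$ and on the set.
\item If $\hat\Lambda$ contains $N+1$ distinct algebraic numbers, then, for all complex coefficients,
\[
\eta(F,\hat\Lambda)=\min\{\|\Delta\|:\det(F+\Delta)\text{ vanishes identically}\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $y(\lambda)\in\CC^{N+1}$ be the vector of the functions $\lambda^ae^{-b\lambda}$ that span $\mathcal R_n$.

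\emph{Part 1.} We first show that, for almost every $h\in\mathcal R_n$, any $p\le N$ distinct zeros of $h$ give independent vectors $y(\lambda_i)$. For $q\le N$, let $Z_q\subset\CC^q$ be the locally analytic set of tuples of distinct points whose vectors $y(\lambda_i)$ are minimally dependent. It is empty for $q\le2$, since $1$ and $\lambda$ are entries of $y$.

Suppose that $\dim Z_q\ge q-1$. After relabelling, $Z_q$ contains a holomorphic graph $\lambda_q=\psi(\lambda_1,\dots,\lambda_{q-1})$ over an open set. On this graph, $y(\lambda_q)=\sum_{i<q}c_iy(\lambda_i)$, with holomorphic nonzero $c_i$. Differentiating with respect to $\lambda_1$ and $\lambda_2$ shows that, modulo the span of the $y(\lambda_i)$, both $y'(\lambda_1)$ and $y'(\lambda_2)$ are multiples of $y'(\lambda_q)$. Hence the $q+1\le N+1$ vectors
\[
y(\lambda_1),\dots,y(\lambda_{q-1}),\ y'(\lambda_1),\ y'(\lambda_2)
\]
are dependent on an open subset of $\CC^{q-1}$, and so everywhere. However, they are independent at distinct real points, because a nonzero real element of $\mathcal R_n$ has at most $N$ real zeros, counted with multiplicity \cite[Part V, Problem 75]{PS}. This contradiction gives $\dim Z_q\le q-2$.

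The functions that vanish on a given tuple of $Z_q$ form a space of dimension $N+2-q$. The union of these spaces is thus the image of a set of dimension at most $N$, and it has measure zero in $\mathcal R_n$. This proves the assertion about $h$.

Letting $\gamma\to0$ in \eqref{eq:prob} with $F=0$, and rescaling, shows that almost all coefficients satisfy \eqref{eq:nd1} for some $\gamma>0$. Then $\|\adj L\|_F\ge(\gamma\|g\|)^{n-1}$. By Lemma~\ref{lem:division} with $s=1$, the map $(F_1,\dots,F_k)\mapsto\det L\in\mathcal R_n$ is a submersion at these coefficients. Preimages of null sets under submersions are null, so $\chi$ has the independence property for almost all coefficients.

Put $t=\max_i|\hat\lambda_i-\lambda_i|$. We have $\chi(\hat\lambda_i)=O(t)$, and the vectors $y(\hat\lambda_i)$ are uniformly independent for small $t$. So some $\hat h=\chi+O(t)$ in $\mathcal R_n$ vanishes at all the $\hat\lambda_i$. A local right inverse of the submersion gives $\Delta=O(t)$ with $\det(F+\Delta)=\hat h$.

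\emph{Part 2.} Since $\det(F+\Delta)\in\mathcal R_n$, it suffices to show that $\det[y(\hat\lambda_1),\dots,y(\hat\lambda_{N+1})]\ne0$ for distinct algebraic points. Laplace expansion along the blocks of rows with equal $b$ writes this determinant as
\[
\sum_{(I_b)}\pm\prod_bV(I_b)\ \exp\Big(-\sum_bb\sum_{i\in I_b}\hat\lambda_i\Big).
\]
The sum runs over the partitions of the indices with $|I_b|=w_b$. The factor $V(I_b)$ is the Vandermonde determinant of the points in $I_b$, which is a nonzero algebraic number.

Order $\CC$ lexicographically by real and imaginary parts. Suppose that $b<b'$, $i\in I_b$, $j\in I_{b'}$ and $\hat\lambda_i>\hat\lambda_j$. Exchanging $i$ and $j$ increases $\sum_bb\sum_{i\in I_b}\hat\lambda_i$ by $(b'-b)(\hat\lambda_i-\hat\lambda_j)>0$. Hence only the sorted partition attains the maximum, and its exponent occurs in no other term. By the Lindemann--Weierstrass theorem, the exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers \cite[Theorem 1.4]{Baker}. The determinant is therefore nonzero.
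\end{proof}

\begin{remark}
Floating-point numbers are algebraic, and under \eqref{eq:nd2} the minimum in Part 2 is at least $\gamma$. So if $D$ contains more than $N$ eigenvalues, no bound of the form $\eta=O(u)$ can hold. Small perturbations of $(e^{-\lambda}-\lambda)I$ have about $nr/\pi$ eigenvalues in $D$, which exceeds $N$ once $r$ is a large enough multiple of $n$.
\end{remark}

\subsection{An exponential loss is unavoidable}

Long before the threshold is reached, the eigenvalues satisfy an approximate sum rule, which holds for all nearby coefficients. A rounding error breaks it.

\begin{theorem}\label{thm:exp}
Let $F=F_1+\lambda F_2+e^{-\lambda}F_3$ satisfy \eqref{eq:nd2}, with $\|F_j\|_2\le1$, $\sigma_n(F_2)\ge1/2$ and $r\ge C$. Suppose that $F$ has an eigenvalue $\lambda_1$ with $|\lambda_1-ir/2|\le r/200$. Let $\hat\Lambda$ be the spectrum of $F$ in $D$, with one copy of $\lambda_1$ replaced by $\lambda_1+u$, where $|u|\le1$. Then
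\[
\eta(F,\hat\Lambda)\ge\min\Big\{\frac\gamma4,\ \frac{\gamma^2}{n}\,e^{r/50}\,|u|\Big\}.
\]
\end{theorem}

\begin{proof}
Put $M=\lfloor r/100\rfloor$, $\omega(x)=x(1+x^2)$ and $\varphi(\lambda)=e^{\lambda/2}\omega(\lambda/r)^M$. For $\|\Delta\|<\gamma/4$, the function $\tilde F=F+\Delta$ satisfies $\sigma_n(\tilde F)\ge\gamma\|f\|/2$ on $\partial D$. It therefore has as many eigenvalues in $D$ as $F$. The sum of $\varphi$ over them is
\[
\Sigma(\Delta)=\frac1{2\pi i}\oint_{\partial D}\varphi\,\tr(\tilde F^{-1}\tilde F')\,d\lambda ,
\]
which is holomorphic in $\Delta$.

We compare $\tilde F$ with the pencil $P=\tilde F_1+\lambda\tilde F_2$. Its eigenvalues have modulus at most $5$, so the sum of $\varphi$ over them is at most $Cn\,50^{-M}$ in modulus. Moreover,
\[
\tilde F^{-1}\tilde F'-P^{-1}P'=-e^{-\lambda}\tilde F^{-1}\tilde F_3\,(I+P^{-1}\tilde F_2),
\]
and on $\partial D$ this has norm at most $C\gamma^{-1}\min\{1,e^{-\operatorname{Re}\lambda}\}$. With $t=|\operatorname{Re}\lambda|$, we have $|\omega(\lambda/r)|=2t/r$ on $\partial D$, so that
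\[
|\varphi(\lambda)|\min\{1,e^{-\operatorname{Re}\lambda}\}=(2t/r)^Me^{-t/2}\le\Big(\frac{4M}{er}\Big)^M\le50^{-M}.
\]
Thus $|\Sigma|\le Cnr\gamma^{-1}50^{-M}$ on the ball $\|\Delta\|<\gamma/4$, and the Schwarz lemma gives
\begin{equation}\label{eq:sumrule}
|\Sigma(\Delta)-\Sigma(0)|\le Cnr\gamma^{-2}\,50^{-M}\|\Delta\|.
\end{equation}

On the disc $|\lambda-ir/2|\le r/100$, we have $|\omega(\lambda/r)|\ge1/3$ and $|\omega'(\lambda/r)|\le2$. Hence $|\varphi|\ge c\,5^{-M}$ and $|\varphi'/\varphi-1/2|\le0.06$ there. Integrating $\varphi'/\varphi$ from $\lambda_1$ to $\lambda_1+u$ yields
\[
|\varphi(\lambda_1+u)-\varphi(\lambda_1)|\ge c\,5^{-M}|u|.
\]
Now let $\Delta$ be feasible for $\eta(F,\hat\Lambda)$, with $\|\Delta\|<\gamma/4$. Then $\hat\Lambda$ is the whole spectrum of $F+\Delta$ in $D$, so this difference equals the left side of \eqref{eq:sumrule}. We obtain $\|\Delta\|\ge c\gamma^210^M|u|/(nr)$. Since $\log10>2$, the claim follows for $r\ge C$.
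\end{proof}

\begin{remark}
The assumptions of Theorems~\ref{thm:main} and~\ref{thm:exp} can hold together with $\gamma=n^{-C}$. Start from $\frac34(e^{-\lambda}-\lambda)I$, and take $r=2\pi j+\pi/2$ with $j$ large. Wherever $1/2\le|\lambda e^\lambda|\le2$ on $\partial D$, the argument of $\lambda e^\lambda$ is $\pi+o(1)$. Hence $|e^{-\lambda}-\lambda|\ge c\|f\|$ on $\partial D$. The same bound holds on circles of radius one around the large roots $\pm i(2\pi m-\pi/2)-\log(2\pi m)+o(1)$. So \eqref{eq:nd2} and the existence of $\lambda_1$ survive any perturbation of small constant size. By \eqref{eq:prob}, some such perturbation gives \eqref{eq:nd1} with $\gamma=n^{-C}$. If $n$ is a large fixed multiple of $r$, the loss is at least $e^{c\ell}$. Thus, for $k=3$, the factor $e^{C\ell^2}$ in the bound of Theorem~\ref{thm:main} cannot be replaced by $e^{o(\ell)}$.
\end{remark}

\section*{Conclusions}

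For large nondegenerate problems of the forms \eqref{eq:forms}, a sufficiently small holomorphic backward error on a disc gives a small backward error in the coefficients, shared by all the eigenvalues in the disc. The argument does not use approximate eigenvectors, and it applies when the number of eigenvalues is far larger than $kn$. A random perturbation extends it to degenerate coefficients. For generic coefficients, exactly $(k-2)n(n+1)/2+n$ eigenvalues can share a small backward error.

We have not optimized the constants, and the upper bounds describe how the required precision grows; they are not estimates for double precision. The gap between $e^{c\ell}$ and $e^{C\ell^2}$ remains open. The perturbations we construct are dense, so they do not preserve sparsity or low rank in the coefficients that they change. Incommensurate delays and general split forms are not covered, because Lemma~\ref{lem:division} depends on the geometry of the surface $Y$.

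\end{document}
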